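\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lid}{\mathcal{L}_{\mathrm{id}}}
\newcommand{\Lood}{\mathcal{L}_{\mathrm{ood}}}
\newcommand{\Llin}{\mathcal{L}_{\mathrm{lin}}}
\newcommand{\mom}[2][q]{\|#2\|_{L^{#1}}}

\title{On the Out-of-Distribution Risk of Over-parameterized\\ Random Feature Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

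\begin{document}
\maketitle

\begin{abstract}
A model that interpolates noisy labels can be accurate on its training distribution and still fail after a covariate shift. The first main theorem of \citet{hao2024benefits} quantifies this for the ridgeless ReLU random feature model, through a vanishing upper bound on the in-distribution (ID) excess risk and a constant lower bound on the out-of-distribution (OOD) excess risk. We give a short proof from textbook concentration inequalities. The ID bound comes from an entrywise kernel estimate and one matrix identity, with a better rate and fewer assumptions. The OOD bound comes from Jensen's inequality. For the shift used in the original proof, it is larger than the original bound by a factor of order at least $n^2$.

The proof also shows where the original statements need correction. Their shift assumption, as printed, can exclude the shift used in their proof, and we determine when the lower bound survives. Their companion OOD upper bound is false for the exact risk. We prove it, along with their ensemble bound, for the first-order risk that their calculations estimate.
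\end{abstract}

\section{Introduction}

The theory of benign overfitting explains why minimum-norm interpolation can predict well when training and test data share a distribution \citep{bartlett2020benign}. \citet{hao2024benefits} ask what happens when the test input $x$ is replaced by $x+\delta$, with $\delta$ independent of $x$. They study $m$ random ReLU features fitted to $n$ samples in dimension $p$. Their Theorem~1 states that the ID excess risk vanishes while the OOD excess risk does not. Their Theorem~3 adds an OOD upper bound and a relative gain of order $p/m$ from ensembling.

The original argument uses infinite-width limit theorems, a refinement of the kernel approximation of \citet{elkaroui2010}, operator-norm concentration of sample covariances, and a ridge regression bound of \citet{tsigler2023}. Its OOD part continues with a Taylor expansion in $\delta$, a fourth-order Gaussian integral, and a Woodbury expansion for each coordinate. Our proof of their Theorem~1 needs none of these. It rests on three observations:
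\begin{itemize}
\item If the norm $|x|$ is kept as a feature, the nonlinear remainder of the kernel matrix is close to a multiple of the identity in \emph{Frobenius} norm. It is therefore enough to estimate single entries.
\item Write the kernel matrix as $K=VV^\top+A$, where $V$ holds the norm and the leading coordinates. The identity $K^{-1}V=(I-K^{-1}A)V(V^\top V)^{-1}$ then controls the ID variance.
\item The average kernel value at a test point $z$ grows in proportion to $|z|$, while $\|K\|\le\tr K$. This already gives the OOD lower bound.
\end{itemize}

Our conclusions relate to the original statements as follows:
\begin{itemize}
\item Their Theorem~1 is obtained in full, with stronger bounds, for the class of shifts that its proof uses. For the class as printed, the ID bound is unaffected. The OOD bound then holds under an explicit spectral condition and is false in general without it.
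\item The upper bound of their Theorem~3 is false for the exact risk under either class. We prove both claims of that theorem for the first-order risk. We neither prove nor refute its ensemble claim for the exact risk.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} contains the complete proofs of the theorems, and the appendix treats the counterexamples.

\section{Related work}\label{sec:related}

\paragraph{Benign overfitting.} The closest work is \citet{hao2024benefits}, whose analysis builds on \citet{hao2024surprising}. We know of no other proof of their theorems. The split into large and small eigenvalues, and our treatment of the bias, come from \citet{bartlett2020benign}. Comparing the leading block with least squares when the remaining Gram matrix is well conditioned is the idea of \citet{tsigler2023}; see also \citet{lecue2022}. Our matrix identity is a compact form of it. \citet{shamir2022} shows that misspecification can destroy benign overfitting, so we bound the approximation residual separately from the noise.

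\paragraph{Kernel linearization.} The ReLU kernel was computed by \citet{cho2009}. That the nonlinear part of a kernel acts as a ridge penalty goes back to \citet{elkaroui2010} and \citet{liang2020}. \citet{wang2022} exploit near orthogonality of the data to analyze random feature regression, as we do.

\paragraph{Covariate shift and ensembles.} \citet{tripuraneni2021} derive high-dimensional limits for random features under covariate shift. \citet{mallinar2024} and \citet{tang2025} study linear interpolation under shift, and the latter identify the overall size of the target covariance on the minor directions as decisive. Our lower bound has a similar form. The ensemble argument starts from the ambiguity decomposition of \citet{krogh1994} and uses the standard device of Gaussian conditioning.

\section{Preliminary and Settings}\label{sec:setting}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. The norm $\mom[t]{Y}=(\E|Y|^t)^{1/t}$ is taken over all the randomness in $Y$. The parameters $\sigma_x,b,\xi,\sigma,\tau$ below are fixed and positive, and limits are taken as $n\to\infty$. Constants $c,C>0$ depend only on $\sigma_x$ and $b$.

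\subsection{Data Settings}
The samples $(x_i,y_i)_{i\le n}$ are i.i.d.\ copies of $(x,y)$, where
\[
x=\varSigma^{1/2}\eta,\qquad y=g(x)+\epsilon,\qquad \E[\epsilon\mid x]=0,\qquad \E[\epsilon^2\mid x]=\sigma^2 .
\]
The coordinates of $\eta$ are independent, centered and $\sigma_x$-subgaussian, with variance one. We have $\varSigma=\diag(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. Let $X$ be the matrix with rows $x_i^\top$, and put
\[
T=\tr\varSigma,\qquad k^*=\min\Big\{k\ge0:\sum_{j>k}\lambda_j\ge bn\lambda_{k+1}\Big\},\qquad
\cC_1=\Big\{j:\lambda_j>\frac{T}{bn}\Big\}.
\]
Let $\cC_2$ be the complement of $\cC_1$. Since $\lambda_{k^*+1}\le T/(bn)$, we have $|\cC_1|\le k^*$.

\subsection{Distributional Shift}
A shift $\delta$ is centered, independent of the test input and the noise, and has covariance $\diag(\alpha_1,\dots,\alpha_p)$. For a budget $\beta>0$, let $\Xi_\beta$ be the set of laws of shifts satisfying
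\[
\max_{j\in\cC_1}\alpha_j\le\tau,\qquad \sum_{j\in\cC_1}\frac{\alpha_j}{\lambda_j}\le\tau,\qquad \max_{j\in\cC_2}\alpha_j\le\tau\beta .
\]
Two budgets occur in \citet{hao2024benefits}. Their Assumption~2, as printed, corresponds to $\beta=\beta_0:=\min\{1,\max_{j\in\cC_2}\lambda_j\}$. Their proofs choose $\alpha_j=\tau T/n$ on $\cC_2$, which corresponds to $\beta=T/n$. We leave $\beta$ free in order to cover both.

\subsection{Model and Performance Measurement}
Let $\phi(t)=\max\{t,0\}$, and let $W\in\R^{p\times m}$ have i.i.d.\ $\mathcal N(0,1/p)$ entries. The model is $f_W(\theta,x)=m^{-1/2}\phi(x^\top W)\theta$. Let $\theta^*$ minimize its population squared error, and let $\hat\theta$ be the interpolant of least norm. Write $f^*$ and $\hat f$ for the corresponding functions. Given $X$ and $W$, the excess risks are
\[
\Lid=\E_{x,\epsilon}(\hat f-f^*)(x)^2,\qquad
\Lood=\sup_{\Xi_\beta}\E_{x,\delta,\epsilon}(\hat f-f^*)(x+\delta)^2,
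\]
where $\epsilon$ now denotes the vector of training noise. The original calculations replace $\Lood$ by its first-order version
\[
\Llin=\Lid+\sup_{\Xi_\beta}\sum_j\alpha_j\,\E_{x,\epsilon}\big[\partial_j(\hat f-f^*)(x)\big]^2 ,
\]
with the convention $\phi'(0)=0$. We keep these two quantities distinct.

\subsection{Model Ensemble}
Two models with independent weights $W_1,W_2$ are fitted to the same sample. The risks of their ensemble are defined by putting $(\hat f_1+\hat f_2)/2$ and $(f_1^*+f_2^*)/2$ in place of $\hat f$ and $f^*$. Its relative gain in first-order risk is
\[
\mathcal R_2^{\mathrm{lin}}=1-\frac{2\Llin^{\mathrm{ens}}}{\Llin^{(1)}+\Llin^{(2)}} .
\]

\section{Main Results}\label{sec:results}

We use the following subset of the hypotheses of \citet{hao2024benefits}.

\begin{assumption}[Benign spectrum]\label{ass:benign}
$k^*/n\to0$ and $n^{1+\xi}\sum_j\lambda_j^2/T^2\to0$.
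\end{assumption}
\begin{assumption}[High dimension]\label{ass:dim}
$n^4\le p\le m$.
\end{assumption}
\begin{assumption}[Approximation]\label{ass:approx}
For each model, $\sup_{z\in\R^p}|g(z)-f^*(z)|\le\varrho$, where $\varrho\to0$.
\end{assumption}

They also require $T/\lambda_1=o(n)$, $T\gg n^{3/4}$ and $\ln m=o(n)$, which we do not need. The next two spectra are taken from their examples. With $p=n^5$ and $\xi=1/2$, both meet all of their spectral conditions.

\begin{example}\label{eg1}
Let $\lambda_1=1$ and $\lambda_j=n^{-21/5}$ for $j\ge2$. Then $T\sim n^{4/5}$, $k^*=1$, $\sum_j\lambda_j^2=O(1)$ and $p\beta_0\sim T$.
\end{example}
\begin{example}\label{eg2}
Let $\lambda_j=j^{-5/6}$. Then $T\sim6n^{5/6}$, $k^*\asymp n^{1/5}$, $\sum_j\lambda_j^2=O(1)$ and $\beta_0\sim T/(bn)$.
\end{example}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:benign}--\ref{ass:approx} hold, and let $\xi'=\min\{1/2,\xi/2\}$. For all large $n$, with probability at least $1-\exp(-n^{\xi'}/2)$ over $X,W_1,W_2$, both models satisfy
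\begin{align}
\Lid&\le C\bigg\{\frac Tp\,\frac{|\theta^*|^2}{n^{1/4}}+\sigma^2\bigg(\frac1{n^{1/2}}+\frac{k^*}n+\frac{n\sum_{j>k^*}\lambda_j^2}{T^2}\bigg)\bigg\},\label{eq:id}\\
\Lood&\ge\frac{\sigma^2\tau}{72}\cdot\frac{p\beta}{nT}.\label{eq:ood}
\end{align}
\end{theorem}

Inequality \eqref{eq:id} is the original ID bound with $n^{-1/2}$ in place of $n^{-1/8}$, at the original confidence level. The original OOD bound follows because $p/m$ and $\sum_{j\in\cC_2}\lambda_j/T$ are both at most one.

\begin{corollary}\label{cor:main}
If $p\beta\ge c_0nT$, then on the same event
\begin{equation}\label{eq:orig}
\Lood\ge\frac{c_0}{144}\bigg\{\sigma^2\tau\frac pm+\sigma^2\tau\frac{\sum_{j\in\cC_2}\lambda_j}{T}\bigg\}.
\end{equation}
For $\beta=T/n$ the condition always holds, even with $c_0=n^2$.
\end{corollary}

The next result concerns the companion theorem.

\begin{theorem}\label{thm:lin}
Suppose Assumptions~\ref{ass:benign}--\ref{ass:approx} hold for two models with a common target $g$, and let $\beta=T/n$. For all large $n$, with probability at least $1-\exp(-n^{\xi'}/2)$,
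\[
\max\big\{\Llin^{(1)},\Llin^{(2)}\big\}\le C\sigma^2\tau,\qquad \mathcal R_2^{\mathrm{lin}}\ge c\,\frac pm .
\]
\end{theorem}

The bounds in Theorem~3 of \citet{hao2024benefits} are $C\mathcal M$ and $c\sigma^2\tau p/(m\mathcal M)$, where
\[
\mathcal M=\tau\E|\nabla g(x)|^2+\sigma^2\tau\Big(\frac pm+1+\frac1T\sum_{j\in\cC_2}\lambda_j\Big)\ge\sigma^2\tau .
\]
Theorem~\ref{thm:lin} therefore implies both of them for the first-order risk. The following proposition shows that the condition in Corollary~\ref{cor:main} cannot be dropped, and that the upper bound does not extend to the exact risk.

\begin{proposition}\label{prop:false}
Let $g=0$, and suppose Assumptions~\ref{ass:benign} and~\ref{ass:dim} hold.
\begin{enumerate}
\item[(i)] If $p\beta=o(nT)$ and $m=p^2$, then $\Lood\to0$ in probability, whereas the expression in braces in \eqref{eq:orig} tends to $\sigma^2\tau$. This covers Example~\ref{eg1} with $\beta=\beta_0$.
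\item[(ii)] In Example~\ref{eg2}, with either budget, $\Lood\ge c\sigma^2\tau n^3$ with probability tending to one, whereas $\mathcal M\le3\sigma^2\tau$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:rigid}
Assumption~\ref{ass:approx} is very restrictive when two models share a target. The function $f_1^*-f_2^*$ is then bounded and positively homogeneous, hence zero. Almost surely the $2m$ neurons have distinct kink hyperplanes, and the jump of the gradient across each one shows that its coefficient vanishes. Thus $\theta^*=0$ and $|g|\le\varrho$. We use this only for the upper bound on $\Llin$ in Theorem~\ref{thm:lin}, which also bounds the denominator of $\mathcal R_2^{\mathrm{lin}}$. The proof of Theorem~\ref{thm:main} does not use it: there $g$ may depend on $W$, and $|g-f^*|\le\varrho$ is needed only on the support of $x$.
\end{remark}

\section{Proof Technique}\label{sec:proof}

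By homogeneity we may rescale so that $T=1$, the columns $w_l$ of $W$ are standard Gaussian, and the feature map is $\varphi(z)=2m^{-1/2}\phi(W^\top z)$. The risks do not change. The new $\beta$ is the old $\beta/T$, and the new $|\theta^*|^2$ is the old $T|\theta^*|^2/(4p)$. A tilde denotes restriction to the coordinates in $\cC_2$. Set
\[
q=n^{\xi'},\qquad s^2=\sum_j\lambda_j^2,\qquad d=|\cC_1|+1,\qquad \nu=\frac{d+q}{n}+n\tr\tilde\varSigma^2 .
\]
The assumptions give
\begin{equation}\label{eq:scales}
q\le\sqrt n,\qquad qs=o(n^{-1/2}),\qquad \|\tilde\varSigma\|\le\frac1{bn},\qquad
\nu\le C\Big(\frac1{\sqrt n}+\frac{k^*}{n}+n\sum_{j>k^*}\lambda_j^2\Big)=o(1).
\end{equation}
For the last bound, note that each $j\in\cC_2$ with $j\le k^*$ contributes at most $1/(b^2n)$ to $\nu$. We take $n$ large, so that $q\ge2$ and $\varrho\le\sigma$. ``With high probability'' (w.h.p.) means with probability at least $1-Cne^{-q}$, which eventually exceeds $1-e^{-q/2}$.

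\subsection{Technical Lemmas}

We use four standard facts, in which $t\ge2$.
\begin{itemize}
\item[(F1)] For i.i.d.\ vectors, $\mom[t]{\sum_{i\le N}(Y_i-\E Y_i)}\le C\sqrt{tN}\mom[t]{Y_1}$. This is symmetrization followed by the Khintchine--Kahane inequality \citep{ledoux1991}.
\item[(F2)] If $Y$ is a centered $L$-subgaussian vector and $M$ is a fixed matrix, then $\mom[t]{MY}\le CL(|M|+\sqrt t\|M\|)$ \citep{hsu2012}. A sum of independent centered $L_i$-subgaussian vectors is $C(\sum_iL_i^2)^{1/2}$-subgaussian.
\item[(F3)] For independent centered $C$-subexponential variables, $\mom[t]{\sum_j\lambda_jY_j}\le Cts$. This is Bernstein's inequality \citep{vershynin2018}.
\item[(F4)] Let an $n\times d$ matrix, $d=o(n)$, have i.i.d.\ $C$-subgaussian rows with second moment matrix $I_d$. Its least singular value is at least $\frac34\sqrt n$ with probability at least $1-2e^{-cn}$ \citep[Theorem~5.39]{vershynin2012}.
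\end{itemize}
Moment bounds are always used in the same way. Minkowski's inequality gives $\mom Y^2\le\sum_i\mom{Y_i}^2$, the sum being over the entries of $Y$. By the inequalities of Jensen and Markov, for any $\sigma$-field $\mathcal F$,
\begin{equation}\label{eq:markov}
\E\big[|Y|^2\mid\mathcal F\big]\le e^2\mom Y^2\quad\text{with probability at least }1-e^{-q}.
\end{equation}

Define the kernel and its remainder by
\[
\kappa(x,z)=\varphi(x)^\top\varphi(z),\qquad h(x,z)=\kappa(x,z)-\tfrac2\pi|x||z|-x^\top z .
\]
Let $\rho$ be the cosine of the angle between $x$ and $z$, with $\rho=1$ if either is zero. The arc-cosine formula \citep{cho2009} reads
\begin{equation}\label{eq:arccos}
\E_Wh(x,z)=|x||z|\psi(\rho),\qquad \psi(\rho)=\frac2\pi\int_0^\rho\arcsin t\,dt\in[0,\rho^2].
\end{equation}
Put $\gamma=\psi(1)=1-2/\pi$. For fixed $x,z$, the kernel is an average of $m$ i.i.d.\ terms of $L^q$ norm at most $Cq|x||z|$. Hence (F1) gives
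\begin{equation}\label{eq:width}
\mom{\kappa(x,z)-\E_W\kappa(x,z)}\le Cq^{3/2}m^{-1/2}|x||z|\le Cn^{-5/4}|x||z| .
\end{equation}

\begin{lemma}\label{lem:entry}
For independent inputs $x,x'$, we have $\mom{h(x,x')}=o(1/n)$. Each of $\rho$, $|x|^2-1$, $|\tilde x|^2-\tr\tilde\varSigma$ and $h(x,x)-\gamma$ has $L^q$ norm $o(n^{-1/2})$.
\end{lemma}
\begin{proof}
By (F3), the variables $x^\top x'$, $|x|^2-1$ and $|\tilde x|^2-\tr\tilde\varSigma$ have $L^{4q}$ norm at most $Cqs$. In particular $\mom[4q]x\le C$. Considering whether or not $|x||x'|\ge1/2$ shows that
\[
|\rho|\le2|x^\top x'|+2\big||x|^2-1\big|+2\big||x'|^2-1\big| ,
\]
so $\mom[4q]\rho\le Cqs$. Now \eqref{eq:arccos}, \eqref{eq:width} and H\"older's inequality give
\[
\mom{h(x,x')}\le C(qs)^2+Cn^{-5/4},\qquad \mom{h(x,x)-\gamma}\le Cqs+Cn^{-5/4}.
\]
The claims follow from \eqref{eq:scales}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

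By a union bound it suffices to treat one model.

\paragraph{Step 1: Splitting the kernel matrix.} Write
\[
\kappa(x,z)=v(x)^\top v(z)+a(x,z),\qquad v(z)=\big(\sqrt{2/\pi}\,|z|,\ z_{\cC_1}\big),\qquad a(x,z)=\tilde x^\top\tilde z+h(x,z).
\]
Let $\Phi$ and $V$ have rows $\varphi(x_i)^\top$ and $v(x_i)^\top$. Let $K,A,H$ be the $n\times n$ matrices of $\kappa,a,h$ on the sample. Write $\kappa_X(z)=(\kappa(x_i,z))_{i\le n}$, and define $a_X,h_X$ likewise. Then
\[
K=\Phi\Phi^\top=VV^\top+A,\qquad A=\tilde X\tilde X^\top+H .
\]
Finally, set $D=\diag(2/\pi,(\lambda_j)_{j\in\cC_1})$ and $\zeta(z)=D^{-1/2}v(z)$. The vector $\zeta(x)=(|x|,\eta_{\cC_1})$ is $C$-subgaussian by (F2), and $\E\zeta(x)\zeta(x)^\top\preceq2I_d$.

\begin{lemma}\label{lem:event}
Let $S=\E_x\,a_X(x)a_X(x)^\top$. With high probability,
\[
\tfrac\gamma2I\preceq A\preceq CI,\qquad \tr K\le3n,\qquad V^\top V\succeq\tfrac n4D,\qquad \|S\|\le C/n,\qquad \tr S\le C\nu .
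\]
\end{lemma}
\begin{proof}
Let $u=(|x_i|)_{i\le n}$. Summing Lemma~\ref{lem:entry} over entries and applying \eqref{eq:markov}, we get w.h.p.
\begin{equation}\label{eq:frob}
|H-\gamma I|=o(1),\qquad |u-\mathbf 1|=o(1),\qquad \E_x|h_X(x)|^2\le1/n .
\end{equation}
Thus $A\succeq\frac\gamma2I$ and $\tr K=(1+\frac2\pi)|u|^2+\tr H\le3n$. The matrix $VD^{-1/2}$ is within $o(1)$ of the matrix with rows $(1,\eta_{i,\cC_1})$, so (F4) gives the third claim.

For a unit vector $t\in\R^n$, (F2) gives $\mom[3n]{\tilde X^\top t}\le C$. Markov's inequality and a union bound over a $\frac12$-net of size $5^n$ yield $\|\tilde X\|\le C$, except with probability $5^ne^{-3n}\le e^{-n}$. Hence $A\preceq CI$.

Lastly, $S\preceq2\tilde X\tilde\varSigma\tilde X^\top+2\E_xh_Xh_X^\top$. The matrix $\tilde X\tilde\varSigma\tilde X^\top$ has norm at most $C/n$. Its trace is $\sum_{j\in\cC_2}\lambda_j^2|\eta_{\cdot j}|^2$, which is at most $C\nu$ w.h.p.\ because $\mom{\eta_{\cdot j}}\le C\sqrt n$. The other term is covered by \eqref{eq:frob}.
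\end{proof}

\paragraph{Step 2: Upper bound for ID excess risk.} The predictor is $\hat f(z)=\omega(z)^\top y$, with weights $\omega(z)=K^{-1}\kappa_X(z)$. Multiplying $K=VV^\top+A$ by $K^{-1}$ on the left and by $V(V^\top V)^{-1}$ on the right gives
\[
K^{-1}V=(I-K^{-1}A)\,V(V^\top V)^{-1}.
\]
By Lemma~\ref{lem:event}, the matrix $B=K^{-1}VD^{1/2}$ therefore satisfies
\begin{equation}\label{eq:weights}
\|B\|\le C/\sqrt n,\qquad \omega(z)=B\zeta(z)+K^{-1}a_X(z).
\end{equation}
So $Q:=\E_x\,\omega(x)\omega(x)^\top\preceq4BB^\top+2K^{-1}SK^{-1}$. As $B$ has $d$ columns,
\begin{equation}\label{eq:Q}
\|Q\|\le C/n,\qquad \tr Q\le C\nu .
\end{equation}

Let $r(\cdot)=g-f^*$, and write $r$ also for the vector $(r(x_i))_{i\le n}$. Let $\theta^\perp$ be the projection of $\theta^*$ onto $\ker\Phi$. Then $\hat f-f^*=-\varphi^\top\theta^\perp+\omega^\top r+\omega^\top\epsilon$, and so
\begin{equation}\label{eq:decomp}
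\Lid\le2\,\E_x(\varphi(x)^\top\theta^\perp)^2+2\,r^\top Qr+\sigma^2\tr Q .
\end{equation}
Since $\Phi\theta^\perp=0$, we have w.h.p.
\[
\E_x(\varphi(x)^\top\theta^\perp)^2\le|\theta^*|^2\,\Big|\E_x\varphi\varphi^\top-\frac1n\Phi^\top\Phi\Big|\le C|\theta^*|^2\sqrt{q/n}\le C|\theta^*|^2n^{-1/4}.
\]
Here we applied (F1) given $W$, using that $|\varphi(x)\varphi(x)^\top|=\kappa(x,x)$ is bounded in $L^q$.

This proves \eqref{eq:id} up to the term $r^\top Qr$, which is at most $C\varrho^2$ by \eqref{eq:Q}. The original proof absorbs this term into the noise variance without argument. Step~4 shows that it is in fact at most $C\varrho^2\nu\le C\sigma^2\nu$, which gives \eqref{eq:id} however slowly $\varrho$ decays.

\paragraph{Step 3: Lower bound for OOD risk.} Let $\delta$ vanish on $\cC_1$ and have independent symmetric coordinates $\pm\sqrt{\tau\beta}$ on $\cC_2$. Put $z=x+\delta$ and $L=\E|z|$. By Jensen's inequality, $L^2\ge|\delta|^2\ge\tau\beta p/2$.

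Since $\psi\ge0$ and $\E z=0$, we have $\E_W\E_z\kappa_X(z)\ge\frac2\pi Lu$ entrywise. By \eqref{eq:width} and Minkowski's inequality, removing $\E_W$ changes this vector by at most $CLn^{-3/4}$ in $L^q$. With \eqref{eq:frob}, it follows that $|\E_z\kappa_X(z)|\ge L\sqrt n/2$ w.h.p. Keeping only the contribution of the noise,
\[
\Lood\ge\sigma^2\,\E_z|K^{-1}\kappa_X(z)|^2\ge\sigma^2\frac{|\E_z\kappa_X(z)|^2}{(\tr K)^2}\ge\frac{\sigma^2L^2}{36n}\ge\frac{\sigma^2\tau p\beta}{72n}.
\]
This is \eqref{eq:ood}.

\paragraph{Step 4: The approximation residual.} We show that $r^\top Qr\le C\varrho^2\nu$ w.h.p. We use only $|r(x)|\le\varrho$ and the normal equations $\E_x[r(x)\varphi(x)]=0$, so we may scale $r$ to have $\varrho=1$.

Let $P$ project onto the range of $V$, and put $\bar a=\gamma+\tr\tilde\varSigma$. As $V^\top(r-Pr)=0$, the equation $\omega^\top K=\kappa_X^\top$ gives $\omega^\top A(r-Pr)=a_X^\top(r-Pr)$. Equivalently,
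\[
\bar a\,\omega^\top r=\omega^\top(\bar ar-Ar+APr)-a_X^\top Pr+a_X^\top r .
\]
Since $\|Q\|,\|S\|\le C/n$, we obtain
\begin{equation}\label{eq:three}
r^\top Qr\le C\Big\{\frac{|Pr|^2}n+\frac{|Ar-\bar ar|^2}n+\E_x(a_X(x)^\top r)^2\Big\}.
\end{equation}

\emph{The first term.} Let $\mu=\E_x[r(x)v(x)]$. We have $v(x)=\E_w[2\phi(w^\top x)(1,w_{\cC_1})]$. The corresponding average $\hat v(x)$ over $w_1,\dots,w_m$ is linear in $\varphi(x)$, so $\mu=\E_x[r(v-\hat v)]$. By (F1) and (F2),
\begin{equation}\label{eq:mu}
\mom\mu\le\mom{v(x)-\hat v(x)}\le C\sqrt{q/m}\,\sqrt{q(d+q)}\le C\sqrt\nu/n .
\end{equation}
Lemma~\ref{lem:event} gives $|Pr|^2\le\frac4n|\sum_ir(x_i)\zeta(x_i)|^2$. Given $W$, this sum has mean $nD^{-1/2}\mu$, where $\|D^{-1/2}\|\le C\sqrt n$. Its centered part has $L^q$ norm at most $C\sqrt{n(d+q)}$ by (F2). Hence $|Pr|^2\le Cn\nu$ w.h.p.

\emph{The other two terms.} For $J\subseteq\{1,\dots,n\}$, put $F_J(z)=\sum_{j\in J}r(x_j)a(x_j,z)$. Let $(z_i)$ be at most $n$ i.i.d.\ inputs, independent of $W$ and $(x_j)_{j\in J}$. We claim that
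\begin{equation}\label{eq:claim}
\mom{(F_J(z_i))_i}\le C\sqrt{n\nu}.
\end{equation}
The normal equations give $\E_x[r(x)a(x,z)]=-\mu^\top v(z)$. With $Y=\sum_{j\in J}\big(r(x_j)\tilde x_j-\E_x[r(x)\tilde x]\big)$, it follows that
\[
F_J(z)=Y^\top\tilde z+\sum_{j\in J}\Big(r(x_j)h(x_j,z)-\E_x[r(x)h(x,z)]\Big)-|J|\,\mu^\top v(z).
\]
At $z=z_i$, the middle term has $L^q$ norm at most $C\sqrt{qn}/n\le C\sqrt\nu$, by (F1) given $W,z_i$ and Lemma~\ref{lem:entry}. The last term obeys the same bound by \eqref{eq:mu}. For the first, apply (F2) given $Y$, and then apply it given $W$ to the $C\sqrt n$-subgaussian vector $\tilde\varSigma^{-1/2}Y$:
\[
\mom{(Y^\top\tilde z_i)_i}\le C\sqrt n\,\mom{\tilde\varSigma^{1/2}Y}\le Cn\big(|\tilde\varSigma|+\sqrt q\|\tilde\varSigma\|\big)\le C\sqrt{n\nu}.
\]
This proves \eqref{eq:claim}.

Taking $J=\{1,\dots,n\}$ and $n$ fresh inputs, \eqref{eq:markov} yields $\E_x(a_X^\top r)^2\le C\nu$ w.h.p. For the remaining term we use the usual decoupling identity \citep[Section~6.1]{vershynin2018}: if $J$ is a uniformly random subset, then
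\[
(A-\diag A)r=4\,\E_J\big(1_{\{i\notin J\}}F_J(x_i)\big)_{i\le n}.
\]
By \eqref{eq:claim}, this vector has $L^q$ norm at most $C\sqrt{n\nu}$. Lemma~\ref{lem:entry} gives $\mom{(\diag A-\bar aI)r}=o(1)$. So every term in \eqref{eq:three} is at most $C\nu$ w.h.p., and Theorem~\ref{thm:main} is proved. \qed

\subsection{Proof for Theorem~\ref{thm:lin}}

After rescaling, $\beta=1/n$. For a test input $x$, let $\Lambda=\diag(1_{\{w_l^\top x>0\}})_{l\le m}$.

\paragraph{Step 1: Upper bound for the first-order risk.} By Remark~\ref{rem:rigid}, $f^*=0$ and $\E_\epsilon|y|^2\le2n\sigma^2$. Theorem~\ref{thm:main} then gives $\Lid=o(1)$.

We have $\nabla\hat f(x)=2m^{-1/2}W\Lambda\hat\theta$ and $|\hat\theta|^2=y^\top K^{-1}y\le C|y|^2$. A standard Gaussian $p\times m$ matrix with $p\le m$ has norm at most $3\sqrt m$ w.h.p. Hence $|\nabla\hat f|\le C|y|$, and the coordinates in $\cC_2$ contribute at most $C\sigma^2\tau$.

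For $j\in\cC_1$ and $x\ne0$, \eqref{eq:weights} gives $\partial_j\omega=B\partial_j\zeta+K^{-1}\partial_jh_X$, where $\lambda_j|\partial_j\zeta|^2\le2$. Differentiating \eqref{eq:arccos} in the test input gives
\[
|\E_W\partial_jh(x_i,x)|=\Big|x_{ij}\psi'(\rho)+|x_i|\frac{x_j}{|x|}\big(\psi(\rho)-\rho\psi'(\rho)\big)\Big|\le|x_{ij}||\rho|+|x_i|\rho^2 ,
\]
where $x_j$ is the $j$th coordinate of $x$. The fluctuation in $W$ is at most $Cn^{-5/4}$ in $L^q$, as in \eqref{eq:width}. Using $\mom[2q]{x_{ij}}\le C\sqrt{q\lambda_j}$ and $\lambda_j\le s$, we get
\[
\sqrt{\lambda_j}\,\mom{1_{\{x\ne0\}}\partial_jh(x_i,x)}\le C(qs)^2+Cn^{-5/4}=o(1/n).
\]
By \eqref{eq:markov} and a union bound, w.h.p.\ $\lambda_j\E_x|\partial_j\omega|^2\le C/n$ for every $j\in\cC_1$. These coordinates therefore contribute at most $\frac Cn\E_\epsilon|y|^2\sum_{j\in\cC_1}\alpha_j/\lambda_j\le C\sigma^2\tau$.

\paragraph{Step 2: The ensemble model.} For fixed $(\alpha_j)$, the first-order risk is a quadratic form in $\hat f-f^*$, and it is nondecreasing in each $\alpha_j$. Choose a maximizer for the ensemble with $\alpha_j=\tau/n$ on $\cC_2$. The parallelogram law at this maximizer gives
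\begin{equation}\label{eq:gain}
\frac{\Llin^{(1)}+\Llin^{(2)}}2-\Llin^{\mathrm{ens}}\ge\frac{\sigma^2\tau}{4n}\,\E_x\big|\tilde\nabla\omega_1(x)-\tilde\nabla\omega_2(x)\big|^2 .
\end{equation}
Below, matrices refer to the first model, and probabilities include the randomness of $x$. The $p\times n$ Jacobian is $\nabla\omega_1=W_1M$, where $M=2m^{-1/2}NK^{-1}$ and $N=\Lambda\Phi^\top$.

We first bound $M$ from below. In polar coordinates one finds that the squared norm of column $i$ of $N$ has $W$-mean
\[
|x_i|^2\Big(1+\frac2\pi\big(\arcsin\rho+\rho\sqrt{1-\rho^2}\big)\Big)=|x_i|^2\big(1+O(|\rho|)\big),
\]
and the last expression is also valid at $x=0$. So (F1) and the proof of Lemma~\ref{lem:entry} give $|N|^2=(1+o(1))n$ w.h.p. Since $N^\top N\preceq K$ and $\sum_{j\in\cC_1}\lambda_j\le bns^2=o(1)$, we also have w.h.p.
\[
|NP|^2\le\tr(PK)\le|V|^2+Cd=(2/\pi+o(1))\,n .
\]
Thus $|N(I-P)|^2\ge cn$. As $N(I-P)=NK^{-1}A(I-P)$, we conclude that $|M|^2\ge cn/m$.

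Now let the columns of $U$ be an orthonormal basis of the vectors that are supported on $\cC_2$ and orthogonal to $x,x_1,\dots,x_n$. There are at least $p/2$ columns. Given $X$ and $x$, the matrix $G=U^\top W_1$ is standard Gaussian and independent of $(M,W_2)$. The function $G\mapsto|GM-U^\top\nabla\omega_2|$ is $|M|$-Lipschitz and has mean square at least $p|M|^2/2$. By Gaussian concentration, w.h.p.
\[
|\tilde\nabla\omega_1-\tilde\nabla\omega_2|^2\ge|GM-U^\top\nabla\omega_2|^2\ge p|M|^2/4\ge cnp/m .
\]
By Fubini's theorem and Markov's inequality, w.h.p.\ over $X,W_1,W_2$ this holds on a set of $x$ of probability at least $1/2$. The gain \eqref{eq:gain} is then at least $c\sigma^2\tau p/m$. Dividing by the bound of Step~1 completes the proof. \qed

\section{Conclusion}

Keeping the norm of the input as a feature reduces the analysis of the ridgeless ReLU model to entrywise estimates and a least squares identity. The same feature accounts for the gap between the exact and first-order OOD risks. The shift used by \citet{hao2024benefits} has squared length of order $p/n$ times that of the input. A Taylor expansion misses the resulting growth of $|x+\delta|$, and the exact risk diverges at every width $m\ge p$. Whether ensembling gains a fraction of order $p/m$ in the exact worst-case risk is not settled here.

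\appendix

\section{Proof for Proposition~\ref{prop:false}}

Part (ii) follows from \eqref{eq:ood}, since $p\beta/(nT)\asymp n^3$ in Example~\ref{eg2} for both budgets.

For part (i), rescale as in Section~\ref{sec:proof}, so that $p\beta=o(n)$. The expression in braces in \eqref{eq:orig} tends to $\sigma^2\tau$, because $p/m\to0$ and $\sum_{j\in\cC_1}\lambda_j\le bns^2\to0$.

As $g=0$, we have $\Lood=\sigma^2\sup_{\Xi_\beta}\E_z|\omega(z)|^2$ with $z=x+\delta$. Put
\[
\Gamma_i=\sup_{|z|\le1}|\kappa(x_i,z)-\E_W\kappa(x_i,z)| .
\]
By \eqref{eq:arccos}, $|h(x_i,z)|\le|x_i^\top z|+\Gamma_i|z|$. So \eqref{eq:weights} shows that, w.h.p., for all $z$,
\[
|\omega(z)|\le C\Big(\frac{|\zeta(z)|}{\sqrt n}+|\tilde X\tilde z|+|Xz|+|z|\sum_i\Gamma_i\Big).
\]
Uniformly over $\Xi_\beta$,
\begin{gather*}
\E|z|^2\le1+\tau+\tau p\beta=o(n),\qquad \E|\zeta(z)|^2\le\E|z|^2+d+\tau=o(n),\\
\E_z|\tilde X\tilde z|^2\le\E_z|Xz|^2\le\sum_j\big((1+\tau)\lambda_j+\tau\beta\big)|X_{\cdot j}|^2 .
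\end{gather*}
The last sum has expectation $(1+\tau)ns^2+\tau n\beta=o(1)$.

Finally, symmetrize with independent signs $\varepsilon_l$. The contraction principle \citep[Theorem~4.12]{ledoux1991} removes the $1$-Lipschitz function $\phi$ from the factor $\phi(w_l^\top z)$ at the cost of a factor two. This gives
\[
\E\Gamma_i\le\frac Cm\,\E\Big|\sum_{l\le m}\varepsilon_l\,\phi(w_l^\top x_i)\,w_l\Big|\le C\sqrt{p/m}\le Cn^{-2}.
\]
Hence $\sqrt n\sum_i\Gamma_i\to0$ in probability, and therefore $\Lood\to0$ in probability. \qed

\end{document}
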